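# Worst-case Gaussian width and tuning cost of convex Lipschitz penalties with an added ridge, over any range of penalty parameters

Claude

*Autonomous unpublished manuscript*

## Theorem 1: Gaussian width, any set of penalty parameters

Fix a training set $T$ and suppose that the loss $F(\theta)=\frac12\|y-g(\cdot|\theta)\|_T^2$ is convex on $\mathbb R^p$. Let $P_1,\dots,P_J$ be finite convex functions and let $w>0$. For a nonempty set $\Lambda\subset(0,\infty)^J$, consider the fits

$$\mathcal G(T)=\Big\{\hat\theta_\lambda=\arg\min_\theta F(\theta)+\sum_{j=1}^J\lambda_j\Big(P_j(\theta)+\frac w2\|\theta\|^2\Big):\lambda\in\Lambda\Big\}.$$

Unmarked norms are Euclidean, and $C,c_0$ are positive absolute constants that may change between lines.

The note *Lemma: parametric proof, smooth penalties* controls this class over the box $[\lambda_{min},\lambda_{max}]^J$ through a Lipschitz constant for $\lambda\mapsto\hat\theta_\lambda$. That constant diverges as $\lambda_{min}\to0$ or $\lambda_{max}\to\infty$, and covering the box gives an entropy bound proportional to $J$. We ask whether the class itself grows in these ways. We measure it by its Gaussian width, $W(S)=E\sup_{\theta\in S}\langle Z,\theta\rangle$ with $Z\sim N(0,I_p)$.

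Suppose that, for some $K>0$, every subgradient of every $P_j$ at a point of $\mathcal G(T)$ has norm at most $K$. The note's bound on directional derivatives implies this. Write $\tau=\sum_j\lambda_j$ and $\bar\lambda=\lambda/\tau$. Let $c_\tau$ be the plain ridge fit, which minimizes $F(\theta)+\frac{\tau w}2\|\theta\|^2$. Let

$$\kappa=K/w,\qquad R=\sup_{\lambda\in\Lambda}\|c_\tau\|,\qquad \beta=1+R/\kappa,$$

and suppose $R<\infty$. If $F$ has a minimizer $\theta^\circ$, then $R\le\|\theta^\circ\|$ for every $\Lambda$. For integers $m\ge1$, let

$$D_m=\min_\Pi\sup_{\lambda\in\Lambda}KL(\bar\lambda^{\otimes m}\|\Pi),\qquad H_m=2D_m+\log(16m\beta^2),$$

where $\Pi$ ranges over distributions on $\{1,\dots,J\}^m$. Thus $D_1$ is the Shannon capacity of the channel that takes $\lambda$ to an index drawn from $\bar\lambda$.

**Then**

$$W(\mathcal G(T))\le\kappa\sqrt{2D_1}+5(\kappa+R).\tag{1}$$

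**Moreover,** for each $m$, the class is covered by at most $e^{H_m}$ closed balls of radius $4\kappa/\sqrt m$ centered in $\mathcal G(T)$, and every such ball $\mathcal B$ satisfies

$$W(\mathcal G(T)\cap\mathcal B)\le11\kappa\sqrt{H_m/m}.\tag{2}$$

**In particular,** let $\Lambda$ be the box $[\lambda_{min},\lambda_{max}]^J\cap(0,\infty)^J$, allowing $\lambda_{min}=0$ and $\lambda_{max}=\infty$. With $\rho=\lambda_{max}/\lambda_{min}\in[1,\infty]$,

$$W(\mathcal G(T))\le\kappa\sqrt{2\log\min\{J,\rho\}}+5(\kappa+R).\tag{3}$$

For fixed $\kappa$ and $R$, the width can therefore be large only if the range is wide *and* the penalties are many. The lemma on lower bounds shows that the leading term is exact in the worst case, including its constant.

For linear penalties and constant loss, $\mathcal G(T)$ lies in the convex hull of $J$ points. The closest earlier result is Bellec's bound on the localized width of such hulls (arXiv:1705.10696). The proof borrows several ideas:

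- Sampling from the weights is Maurey's method. Its combination with strong convexity is familiar from Shalev-Shwartz, Shamir, Srebro and Sridharan (*Stochastic convex optimization*, 2009).
- The use of relative entropy is standard in PAC-Bayes bounds.
- The exponential moment in (6) is a variant of the Wills functional (Vitale, 1996; Mourtada, arXiv:2303.07279).
- Studying maxima by changes of measure is classical; see Siegmund and Yakir (*Bernoulli*, 2000).

We have not found the central step elsewhere. It orders the fits by training loss, so that the records of a shifted Gaussian process telescope. This step needs no Lipschitz bound on the loss and no lower bound on the curvature $w\tau$.

### Proof

Write $\mathcal G=\mathcal G(T)$ and $B=\kappa+R=\kappa\beta$.

**Optimality conditions.** For each $\theta\in\mathcal G$, fix a $\lambda$ that produces it. Also fix $u_0\in\partial F(\theta)$ and $u_j\in\partial P_j(\theta)$ such that

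$$u_0/\tau+\bar u+w\theta=0,\qquad\bar u=\sum_j\bar\lambda_ju_j.$$

Since $-\tau wc_\tau\in\partial F(c_\tau)$, monotonicity of $\partial F$ gives $w\|\theta-c_\tau\|^2\le-\langle\bar u,\theta-c_\tau\rangle$. Hence $\|\theta-c_\tau\|\le\|\bar u\|/w$. Define

$$\nu(\theta)=w^{-2}\sum_j\bar\lambda_j\|u_j-\bar u\|^2\le\kappa^2-\|\bar u\|^2/w^2.$$

It follows that

$$\|\theta-c_\tau\|^2+\nu(\theta)\le\kappa^2,\qquad\|\theta\|\le B.\tag{4}$$

For $I=(j_1,\dots,j_m)$, put

$$P_I=\frac1m\sum_{l=1}^mP_{j_l},\qquad\xi_I(\theta)=\frac1{wm}\sum_{l=1}^m(u_{j_l}-\bar u).$$

Each $P_I$ is $K$-Lipschitz on $\mathcal G$. If $I$ is drawn from $Q_\theta=\bar\lambda^{\otimes m}$, then $E\xi_I(\theta)=0$ and $E\|\xi_I(\theta)\|^2=\nu(\theta)/m$.

Whenever $F(\theta')\le F(\theta)$, convexity gives $\langle u_0/\tau,\theta'-\theta\rangle\le0$. Adding this to the subgradient inequality for $P_I$ yields

$$\frac{P_I(\theta')-P_I(\theta)}w\ge\langle\xi_I(\theta)-\theta,\theta'-\theta\rangle\qquad\text{if }F(\theta')\le F(\theta).\tag{5}$$

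The scale $\tau$ has dropped out, and the loss enters only through the ordering.

**Records.** Fix $t>0$ and a vector $c$ with $\|c\|\le B$. Let $N=e^{D_m}$ and

$$Y^c_\theta=t\langle Z,\theta-c\rangle-\frac{t^2}2\Big(\|\theta-c\|^2+\frac{\nu(\theta)}m\Big).$$

We claim that

$$E\exp\Big(\sup_{\theta\in\mathcal G}Y^c_\theta\Big)\le2N\big(\log(2N)+7t^2B^2\big).\tag{6}$$

The set of pairs $(\theta,\nu(\theta))$ is separable. By monotone convergence, it suffices to treat finitely many fits $\theta_1,\dots,\theta_k$. Order them so that $F(\theta_1)\le\dots\le F(\theta_k)$, and write $Y_i=Y_i(Z)=Y^c_{\theta_i}$.

For a sequence $v\in\mathbb R^k$ and $i\ge2$, define the record increment $\Delta_i(v)=(v_i-\max_{l<i}v_l)_+$. Telescoping, together with $e^a-e^b\le e^a(a-b)$, gives

$$\sum_{i\ge2}\Delta_i(v)=\max_iv_i-v_1,\qquad e^{\max_iv_i}\le e^{v_1}+\sum_{i\ge2}e^{v_i}\Delta_i(v).\tag{7}$$

Set $a_{iI}=t(\theta_i-c-\xi_I(\theta_i))$. Then $Y_i$ is the $Q_{\theta_i}$-average of $\langle Z,a_{iI}\rangle-\frac12\|a_{iI}\|^2$. Let $\Pi$ attain $D_m$. The inequality $E_Q\phi\le KL(Q\|\Pi)+\log E_\Pi e^\phi$ gives

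$$e^{Y_i}\le N\sum_I\Pi(I)\exp\Big(\langle Z,a_{iI}\rangle-\tfrac12\|a_{iI}\|^2\Big).$$

Each exponential on the right is the likelihood ratio of a Gaussian shift. Therefore

$$E\big[e^{Y_i}\Delta_i(Y)\big]\le N\sum_I\Pi(I)\,E\,\Delta_i\big(Y(Z+a_{iI})\big).\tag{8}$$

The shift depends on $i$, so these increments cannot yet be summed. Define $h_I\in\mathbb R^k$ by $h_{I,l}=t^2\big(P_I(\theta_l)/w+\langle c,\theta_l\rangle\big)$. For $l<i$, the shift changes $Y_i-Y_l$ by

$$t\langle a_{iI},\theta_i-\theta_l\rangle=t^2\langle\xi_I(\theta_i)-\theta_i+c,\theta_l-\theta_i\rangle\le h_{I,l}-h_{I,i},$$

where we used (5). Hence

$$\Delta_i\big(Y(Z+a_{iI})\big)\le\Delta_i\big(Y(Z)-h_I\big).$$

The sequence on the right is the same for all $i$. The entries of $h_I$ differ by at most $4t^2B^2$, so its record increments sum to at most $\max_iY_i-Y_1+4t^2B^2$.

Let $A=Ee^{\max_iY_i}$, which is finite. We have $Ee^{Y_1}\le1$, $-EY_1\le\frac52t^2B^2$ and $E\max_iY_i\le\log A$. Thus (7) and (8) imply

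$$A\le1+N(\log A+7t^2B^2).$$

Substituting $\log A\le A/(2N)+\log(2N)-1$ and using $N\ge1$ proves (6).

**Global width.** Let $c,c'$ be two ridge fits with $F(c)\le F(c')$. Optimality of $c'$ gives $\langle c',c-c'\rangle\ge0$, so

$$\|c-c'\|^2\le\big|\|c\|^2-\|c'\|^2\big|.$$

By the Sudakov–Fernique comparison with Brownian motion on $[0,R^2]$, the ridge fits $\{c_\tau:\lambda\in\Lambda\}$ have width at most $R$.

Take $m=1$, $q=1+\sqrt{2D_1}$ and $t=q/\kappa$. Binning the values of $\|c\|^2$ gives a $(\kappa/q)$-net of these ridge fits, chosen among them, with at most $1+q^2R^2/\kappa^2\le q^2\beta^2$ points. By (4), each $\theta\in\mathcal G$ has a net point $c$ with $\|\theta-c\|^2+\nu(\theta)\le(\kappa+\kappa/q)^2$. For that point,

$$t\langle Z,\theta-c\rangle\le Y^c_\theta+(q+1)^2/2.$$

Here $\log N=(q-1)^2/2$ and $\log(2N)\le q^2$. So the sum of (6) over the net is at most $N(2q\beta)^4$. By Jensen's inequality,

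$$W(\mathcal G)\le R+\frac\kappa q\big(q^2+1+4\log(2q)+4\log\beta\big).$$

Since $q\ge1$, $4\log(2q)\le3q$ and $\kappa\log\beta\le R$, this proves (1).

**Covering.** Let $r=\kappa/\sqrt m$ and $f_I=P_I/w+\frac12\|\cdot\|^2$. On $\mathcal G$, the values of $f_I$ lie in an interval of length $\frac52B^2$. Inequality (5) can be rewritten as

$$f_I(\theta')-f_I(\theta)\ge\langle\xi_I(\theta),\theta'-\theta\rangle+\tfrac12\|\theta'-\theta\|^2\qquad\text{if }F(\theta')\le F(\theta).$$

Call $I$ good for $\theta$ if $\|\xi_I(\theta)\|\le\sqrt2\,r$. By Markov's inequality, $Q_\theta(\text{good})\ge\frac12$. Since $KL(Q\|\Pi)\ge Q(\mathcal E)\log(1/\Pi(\mathcal E))-\log2$ for any event $\mathcal E$, we get $\Pi(\text{good})\ge1/(4N^2)$.

Consider a set of fits with pairwise distances greater than $4r$. If $I$ is good for two of them, their values of $f_I$ differ by at least $(8-4\sqrt2)r^2>2r^2$. So each $I$ is good for at most $1+\frac54m\beta^2\le4m\beta^2$ of them. Averaging over $\Pi$ shows that the set has at most $16m\beta^2N^2=e^{H_m}$ elements. A maximal such set supplies the cover.

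**Local width.** Let $c$ be the center of $\mathcal B$ and take $t=\sqrt{H_m}/r$. The right side of (6) is at most $16Nm\beta^2H_m\le e^{2H_m}$. On $\mathcal G\cap\mathcal B$ we have $t\langle Z,\theta-c\rangle\le Y^c_\theta+\frac{17}2H_m$. Jensen's inequality gives (2).

**Boxes.** We have

$$D_m\le\bar D_m:=\min\Big\{m\log\rho,\ \log\binom{J+m-1}m\Big\}.\tag{9}$$

For the first bound, take $\Pi$ uniform and use $\bar\lambda_j\le\rho/J$. For the second, let $\Pi$ choose a uniform multiset of size $m$ and then a uniform ordering of it. Taking $m=1$ in (9) turns (1) into (3). ∎

## Theorem 2: cost of tuning on a validation set

Keep the assumptions of Theorem 1, and condition on $T$ and on validation covariates $x_1,\dots,x_n$. Suppose $y_i=g^*(x_i)+\epsilon_i$, where the errors are independent and $Ee^{u\epsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$. Write $\|h\|_V^2=\frac1n\sum_ih(x_i)^2$. Suppose that for all $\theta_1,\theta_2$,

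$$\|g(\cdot|\theta_1)-g(\cdot|\theta_2)\|_V\le L\|\theta_1-\theta_2\|.$$

This is weaker than the note's condition in the supremum norm. Let $\hat\theta$ minimize the validation squared error over the closure of $\mathcal G(T)$, and set $s=L\kappa\sqrt n/\sigma$.

**Then** for each $x>0$, with probability at least $1-3e^{-x}$,

$$\|g(\cdot|\hat\theta)-g^*\|_V\le\inf_{\lambda\in\Lambda}\|g(\cdot|\hat\theta_\lambda)-g^*\|_V+C\sigma\sqrt{\frac{\min_m(s^2/m+H_m)+x}n}.\tag{10}$$

**Moreover,** suppose $\Lambda$ is a box with $J,\rho\ge2$ and $s^2\ge\log\min\{J,\rho\}$. Then the minimum in (10) is at most $C(\Phi+\log\beta)$, where

$$\Phi=\begin{cases}J\log(es/J),&J\le s,\\[2pt] s\sqrt{\log\min\{\rho,\ eJ/s\}},&J>s.\end{cases}$$

Theorem 1 of Feng and Simon (arXiv:1903.12297) has this form for any procedure that is Lipschitz in $\lambda$. In place of $\Phi+\log\beta$ it has $J\log(1+nC_\Lambda(\lambda_{max}-\lambda_{min}))$, where $C_\Lambda$ is the Lipschitz constant, so its remainder does not vanish once $J\ge n$. Shen, Lin and Wang (arXiv:2609.35541) obtain a similar tuning term in robust learning. The pseudo-dimension bounds of Le, Nguyen and Nguyen (arXiv:2602.02406) and of Nguyen and Nguyen (arXiv:2608.17343) concern tuning across problem instances, and grow with both $J$ and $p$.

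For the present class, $\sigma^2\Phi/n\le C\sigma L\kappa\sqrt{(\log\rho)/n}$ whatever the values of $J$ and $p$. When $\rho=\infty$ and $J>s$, $\sigma^2\Phi/n$ is the rate of convex aggregation of $J$ fixed predictors (Tsybakov, *Optimal rates of aggregation*, 2003).

### Proof

We use Talagrand's comparison theorem in the following form (Vershynin, *High-Dimensional Probability*, 2018, Theorems 8.5.5 and 8.6.1). Suppose a process on $S\subset\mathbb R^p$ satisfies $Ee^{u(X_\theta-X_{\theta'})}\le e^{u^2\|\theta-\theta'\|^2/2}$ for all $u,\theta,\theta'$. Then, with probability at least $1-2e^{-z}$,

$$\sup_{\theta,\theta'\in S}|X_\theta-X_{\theta'}|\le C\big(W(S)+\operatorname{diam}(S)\sqrt z\big).$$

Write $g_\theta=g(\cdot|\theta)$. The process $X_\theta=\sqrt n\langle\epsilon,g_\theta\rangle_V/(\sigma L)$ meets this condition.

Let $\tilde g$ attain the infimum in (10) over the closure. Choose the minimizing $m$ and put

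$$r=\kappa/\sqrt m,\qquad z=H_m+x,\qquad\delta=Lr+\sigma\sqrt{z/n}.$$

Use (2) on each ball of the cover and take a union bound. With probability at least $1-3e^{-x}$, every center $c$ and every fit $\theta$ in its ball satisfy

$$\langle\epsilon,g_\theta-g_c\rangle_V\le C\sigma Lr\sqrt{z/n},\qquad\langle\epsilon,g_c-\tilde g\rangle_V\le\sigma\sqrt{2z/n}\,\|g_c-\tilde g\|_V.$$

Since $\|g_\theta-g_c\|_V\le4Lr$, adding these gives $\langle\epsilon,g_\theta-\tilde g\rangle_V\le C\delta(\|g_\theta-\tilde g\|_V+\delta)$. This extends to the closure by continuity.

Let $\hat d=\|g_{\hat\theta}-g^*\|_V$ and $\tilde d=\|\tilde g-g^*\|_V$. Because $\hat\theta$ minimizes the validation error,

$$\hat d^2-\tilde d^2\le2\langle\epsilon,g_{\hat\theta}-\tilde g\rangle_V\le C\delta(\hat d+\tilde d+\delta).$$

Either $\hat d\le\delta$, or we can divide by $\hat d+\tilde d\ge\delta$. In both cases $\hat d\le\tilde d+C\delta$. Since $L^2r^2=\sigma^2s^2/(nm)$, this is (10).

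For a box with $J,\rho\ge2$, we have $\bar D_m\ge\log(m+1)$. Hence $H_m\le C\bar D_m+2\log\beta$, and it remains to choose $m$.

If $J\le s$, take $m=\lceil s^2/J\rceil$. Then $s^2/m\le J$ and $\bar D_m\le J\log(4es^2/J^2)\le3\Phi$.

If $J>s$, let $\ell=\log\min\{\rho,eJ/s\}$. The assumptions give $\log2\le\ell\le3s^2$. Take $m=\lceil s/\sqrt\ell\rceil\le3s/\sqrt\ell$, so that $s^2/m\le\Phi$. When $\ell=\log\rho$, we have $\bar D_m\le m\ell$. Otherwise $\ell=\log(eJ/s)\ge1$, and

$$\bar D_m\le m\log\big(e(1+J/m)\big)\le m\big(\ell+\log(2\sqrt\ell)\big)\le2m\ell.$$

In both cases $\bar D_m\le6\Phi$. ∎

## Lemma: matching lower bounds

Fix $K,w>0$ and any box $\Lambda$. **Then** there is a linear model with nonnegative convex $K$-Lipschitz penalties and $R=0$ such that

$$W(\mathcal G(T))\ge\kappa\sqrt{2\log\min\{J,\rho\}}-C\kappa.$$

**Moreover,** fix $n,\sigma,L$, and suppose $J,\rho\ge2$ and $s^2\ge\log\min\{J,\rho\}$. There is a model of the same kind, satisfying the assumptions of Theorem 2 with Gaussian errors, for which the following holds. For every estimator $\hat g$ there is a $\theta^*\in\mathcal G(T)$ such that, when $g^*=g(\cdot|\theta^*)$,

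$$\Pr\Big(\|\hat g-g^*\|_V^2\ge c_0\sigma^2\frac{\min\{\Phi,n\}}n\Big)\ge\frac15.$$

So, whenever $\log\beta\le\Phi\le n$, the minimax squared remainder in (10) has order $\sigma^2\Phi/n$ at constant confidence, and ordinary validation attains it. In particular, the logarithm in the regime $J\le s$ cannot be removed.

### Proof

In both constructions the training covariates are zero. Thus $F$ is constant, $R=0$, and $\hat\theta_\lambda$ depends only on $\bar\lambda$. Any weight vector with entries in $[1,\rho]$ can be rescaled into $\Lambda$.

**Width.** Let $N=\min\{J,\rho\}$. Widths are nonnegative, so we may assume $\log N\ge4$. Split the indices into $M=\lfloor N/\log N\rfloor$ groups $S_1,\dots,S_M$, each of size at least $J/(2M)$. On $\mathbb R^M$, let $P_j(\theta)=K|\theta_a-\kappa|$ for $j\in S_a$. The $a$th coordinate of the fit is then $\kappa\sum_{j\in S_a}\bar\lambda_j$.

Give weight $N$ to the group with the largest $Z_a$, and weight $1$ to all other indices. The other indices carry mass at most $2M/N\le2/\log N$. Using $E\min_aZ_a=-E\max_aZ_a$, we get

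$$W(\mathcal G(T))\ge\kappa\Big(1-\frac4{\log N}\Big)E\max_{a\le M}Z_a.$$

The standard estimate $E\max_{a\le M}Z_a=\sqrt{2\log M}+O(1)$ proves the first claim.

**Separated weights.** For $k\ge1$ and $b\ge2$, the Gilbert–Varshamov bound gives a code $\mathcal A\subset\{1,\dots,b\}^k$ with Hamming distances at least $k/4$ and $|\mathcal A|\ge b^{k/6}$. We turn each word $\alpha$ into a vector $\omega_\alpha\in[1,\rho]^{J'}$, with $J'\le J$, made of $k$ blocks.

- If $J\le s$, take $k=\lfloor J/2\rfloor$, $b=\lceil2\sqrt{s/J}\rceil$ and $J'=2k$. Block $i$ is $(1+\alpha_i/b,\ 2-\alpha_i/b)$. Put $\eta^2=1/(72kb^2)$.
- If $J>s$, define $\ell$ as in the preceding proof. Take $k=\min\{\lceil s/\sqrt\ell\rceil,\lfloor J/2\rfloor\}$, $b=\lfloor\min\{J/k,\rho\}\rfloor$ and $J'=kb$. Block $i$ has entry $b$ in position $\alpha_i$ and $1$ elsewhere. Put $\eta^2=1/(72k)$.

In the first case, $k\log b\ge\Phi/6$, $kb^2\le\frac92s$ and $\Phi\le s$. In the second, $s/(4\sqrt\ell)\le k\le3s/\sqrt\ell$ and $b\ge\max\{2,e^\ell/(8e)\}$, so $\log b\ge\ell/6$. Both cases therefore give

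$$\log|\mathcal A|\ge c_0\Phi,\qquad s^2\eta^2\ge c_0\Phi.\tag{11}$$

Assign $\lfloor J/J'\rfloor$ penalty indices to each of the $J'$ coordinates. Let $e(j)\in\mathbb R^{J'}$ be the basis vector of the coordinate assigned to $j$, with $e(j)=0$ for leftover indices. Let $\lambda^\alpha$ give each assigned index its entry of $\omega_\alpha$, and each leftover index weight $1$.

The sum $\Omega$ of the entries of $\omega_\alpha$ is $3k$ in the first case and $k(2b-1)$ in the second. Hence

$$a_\alpha:=\sum_j\bar\lambda^\alpha_je(j)=\omega_\alpha/\Omega'$$

for some $\Omega'\in[\Omega,2\Omega]$ independent of $\alpha$. We have $\|a_\alpha\|\le1$. Distinct words differ in at least $k/4$ blocks, which gives $\|a_\alpha-a_{\alpha'}\|\ge\eta$ in both cases.

**Penalties.** Keep $M=\min\{|\mathcal A|,2^n\}\ge2$ words, and let $\zeta=\min\{\eta/4,\sqrt{\log M}/s\}$. By comparing volumes, we can choose $z_\alpha\in\mathbb R^n$ of norm at most $\zeta$ with pairwise distances at least $\zeta/2$. Put $\theta_\alpha=(a_\alpha/2,z_\alpha)\in\mathbb R^{J'+n}$.

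Let $S(a,z)=\frac12(\|a\|^2-\|z\|^2)$, and let $U$ be the maximum of the tangent planes of $S$ at the points $\theta_\alpha$. Then $U$ is convex and $1$-Lipschitz. Since $\|z_\alpha-z_{\alpha'}\|\le\|a_\alpha-a_{\alpha'}\|/2$, we have $S(\theta_\alpha-\theta_{\alpha'})\ge0$. So at $\theta_\alpha$ its own tangent plane attains the maximum, and

$$(a_\alpha/2,-z_\alpha)\in\partial U(\theta_\alpha).$$

The functions $\tilde P_j(\theta)=U(\theta)-\langle(e(j),0),\theta\rangle$ are convex and $2$-Lipschitz. The identity

$$(a_\alpha/2,-z_\alpha)-(a_\alpha,0)+\theta_\alpha=0$$

shows that $\theta_\alpha$ minimizes $\sum_j\bar\lambda^\alpha_j\tilde P_j+\frac12\|\cdot\|^2$. Now set

$$P_j(\theta)=\frac{w\kappa^2}4\big(\tilde P_j(2\theta/\kappa)+\Gamma\big)_+,$$

with $\Gamma$ large enough that every $\tilde P_j(\theta_\alpha)+\Gamma$ is positive. These penalties are nonnegative, convex and $K$-Lipschitz. The fit at $\lambda^\alpha$ is $\kappa\theta_\alpha/2$.

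**Testing.** Let $g(x_i|\theta)=L\sqrt n\,\theta_{J'+i}$. Under $\theta^*=\kappa\theta_\alpha/2$, the validation vector $y/\sigma$ has law $N(sz_\alpha/2,I_n)$. Its likelihood ratio $\mathcal L_\alpha$ against $N(0,I_n)$ satisfies $E_0\mathcal L_\alpha^2\le e^{s^2\zeta^2/4}\le M^{1/4}$. For uniform $\alpha$, any rule identifies $\alpha$ with probability at most

$$\frac1ME_0\max_\alpha\mathcal L_\alpha\le\frac1M\Big(\sum_\alpha E_0\mathcal L_\alpha^2\Big)^{1/2}\le M^{-3/8}<\frac45.$$

The candidate regression functions are at least $L\kappa\zeta/4$ apart in $\|\cdot\|_V$. Applying the last bound to the candidate nearest to $\hat g$, we find an $\alpha$ under which $\|\hat g-g^*\|_V\ge L\kappa\zeta/8$ with probability at least $1/5$. Finally, (11) gives

$$(L\kappa\zeta)^2=\frac{\sigma^2}n\min\{s^2\eta^2/16,\ \log M\}\ge c_0\sigma^2\frac{\min\{\Phi,n\}}n.\qquad∎$$

## Example penalties

**Ridge by groups.** Let $P_j(\theta)=\frac12\|\theta^{(j)}\|^2$, and suppose $F$ has a minimizer $\theta^\circ$. Comparing the criterion at $\hat\theta_\lambda$ and $\theta^\circ$ gives $w\|\hat\theta_\lambda\|^2\le(1+w)\|\theta^\circ\|^2$. So we can take $K=\sqrt{1+1/w}\,\|\theta^\circ\|$ over the whole orthant.

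**Lasso.** With one parameter per coordinate, $P_j(\theta)=|\theta_j|$ and $K=1$.

**Generalized lasso.** With one parameter per row $d_j$ of the penalty matrix, $P_j(\theta)=|\langle d_j,\theta\rangle|$ and $K=\max_j\|d_j\|$. The fused lasso on any graph has $K=\sqrt2$.

**Group lasso.** Here $P_j(\theta)=\|\theta^{(j)}\|$ and $K=1$, regardless of overlaps. Even with a parameter for each of the $2^p-1$ groups,

$$W(\mathcal G(T))\le\frac{\sqrt{2\log(\lambda_{max}/\lambda_{min})}+5}w+5R.$$

**Steep quadratics.** No width bound can be uniform in $K$, even for one penalty and fits in the unit ball. Take $J=1$, $\Lambda=(0,\infty)$, and

$$F(\theta)=\frac12\Big(\sum_{i=1}^p\theta_i-1\Big)^2+\frac12\sum_{i=1}^p\Gamma^{-2i}\theta_i^2,\qquad P_1(\theta)=\frac12\sum_{i=1}^p\Gamma^{2i}\theta_i^2.$$

This $F$ is the squared loss of a linear model. The fit has coordinates $d_i^{-1}/(1+\sum_ld_l^{-1})$, where $d_i=\Gamma^{-2i}+\lambda\Gamma^{2i}+\lambda w$. All fits lie in the unit ball, and likewise $R\le1$. At $\lambda=\Gamma^{-4k}$, the fit tends to the $k$th basis vector as $\Gamma\to\infty$. Hence

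$$\liminf_{\Gamma\to\infty}W(\mathcal G(T))\ge E\max_{k\le p}Z_k,$$

which is unbounded in $p$.
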